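\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Dimension of Neighborly Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A manifold in $\R^N$ is \emph{$k$-neighborly} if any $k$ of its points are the exact
contact set of a supporting hyperplane. Perles asked in 1982 for the least dimension
$\nu(k,d)$ that contains a $k$-neighborly $d$-manifold. The known bounds have order $kd$
from below and, by a theorem of Kalai and Wigderson, order $k^2d$ from above. We prove
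\[
k(d+1)\;\le\;\nu(k,d)\;\le\;3kd+2k-d,
\]
which determines $\nu(k,d)$ within a factor of three for all $k$ and $d$. The question
resembles a binding problem, in the sense of Lo's analysis of dual encoders.
\emph{Blindness}: a code that sees each feature of a point separately already supports the
$k$ points, and errs only on recombinations of their feature values.
\emph{Collisions}: for $d+1$ generic features, $kd$ further coordinates remove all these
errors. A weighted variant with $2k(d+1)$ coordinates determines every $k$-atomic
probability measure among all probability measures, and this number is exactly optimal for
$d$-dimensional complexes.
\emph{Topology}: when $d$ is a power of two, both tasks need $2kd-O(d\log 2k)$ coordinates
on a ball, with no smoothness or stability assumed.
\end{abstract}

\section{Introduction}\label{sec:intro}

The moment curve $t\mapsto(t,t^2,\dots,t^{2k})$ is \emph{$k$-neighborly}: for any $k$ of
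its points there is a supporting hyperplane that touches it there and nowhere else. The
hyperplane is given by the polynomial $\prod_j(t-t_j)^2$. This fact underlies the cyclic
polytopes \cite{gale}. It also shows that a probability measure on the line with $k$ atoms
is determined by $2k$ moments.

Perles \cite{perles} asked what happens when the curve is replaced by a manifold of
dimension $d$. \emph{What is the least $N=\nu(k,d)$ such that $\R^N$ contains a
$k$-neighborly $d$-manifold?} A dimension count gives a lower bound of order $kd$. Kalai and
Wigderson \cite{kw} proved the upper bound $2k(k-1)d$, and we know of no improvement on its
order since. Vassiliev \cite{vassiliev} obtained lower bounds of about $2kd$ for smooth
embeddings that stay neighborly under perturbation. This leaves a gap of a factor of order
$k$.

Our approach has a parallel in Lo's study of binding in dual encoders \cite{lo}. There, ranking the
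objects of a scene above all absent objects is a neighborliness condition on finitely many
points. Lo's throttle theorem compares a scorer with a \emph{pairing-blind} one, which knows
the words of a caption but not how they are paired. Under a separation hypothesis, the blind
scorer handles every comparison except \emph{collisions}, such as ``red car, blue dog''
against ``blue car, red dog.'' What binding can add is therefore governed by how often
collisions occur. Our accounting is similar, with dimension in place of training loss: a blind
code does most of the work, and further coordinates are spent only on the collisions that it
leaves. Perles's problem is not considered in \cite{lo}, and no theorem of that paper is
used in our proofs.

\begin{itemize}
\item \textbf{A linear bound from a blind code} (\S\ref{sec:blind}). If a list of features
admits no swap, one moment curve per feature is already neighborly. With the
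Kolmogorov--Ostrand superposition theorem, this embeds every compact metric space of
dimension $d$ as a $k$-neighborly set in dimension $4kd+2k-2d$.
\item \textbf{The price of collisions} (\S\ref{sec:price}). With only $d+1$ features, swaps
can occur, but the obstructions they cause have fewer than $kd$ degrees of freedom. This
gives $\nu(k,d)\le3kd+2k-d$, by a polynomial map. If we ask only that $k$-atomic measures be
determined by their moments, $2k(d+1)$ coordinates suffice.
\item \textbf{Lower bounds for all continuous codes} (\S\ref{sec:floor}). The value
$2k(d+1)$ is exact for $d$-dimensional complexes. On the ball it is asymptotically exact as
$k,d\to\infty$ with $d$ a power of two. The same argument gives a bound of Vassiliev's type
for Perles's original problem, without the stability hypothesis.
\end{itemize}

Section~\ref{sec:not} shows that the features have to be nonlinear. The main text states the
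results and explains the mechanisms, and the appendices contain the proofs.

\section{Setup}\label{sec:setup}

Throughout, $k\ge1$ and $M$ is a compact metric space with more than $k$ points. A
\emph{code} is a continuous map $f:M\to\R^N$. A \emph{score} is a function
$x\mapsto a_0+\ip{a}{f(x)}$ on $M$. We consider two properties of a code.
\begin{itemize}
\item It is \emph{$k$-neighborly} if every $k$-point set $S\subset M$ is the zero set of a
nonnegative score.
\item It is \emph{$k$-determining} if $\int f\,d\mu=\int f\,d\mu'$ implies $\mu=\mu'$
whenever $\mu$ is a probability measure with at most $k$ support points and $\mu'$ is an
\emph{arbitrary} Borel probability measure.
\end{itemize}
The first property implies the second (Lemma~\ref{lem:implies}). The second makes $f$
injective, and hence an embedding. Both are inherited by subsets. Every $d$-manifold
contains a copy of the closed unit ball $B^d$, whose interior is a $d$-manifold. So
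$\nu(k,d)$ is the least $N$ for which $B^d$ has a $k$-neighborly code. We write
$\kappa(k,d)\le\nu(k,d)$ for the least $N$ for which it has a $k$-determining code.

A \emph{feature map} is a continuous map $\ell=(\ell_1,\dots,\ell_m):M\to\R^m$. Its
\emph{blind code} is
\begin{equation}\label{eq:blind}
f_\ell=\Bigl(\,(\ell_i^{\,j})_{1\le i\le m,\ 1\le j\le 2k-1},\ \
\sum_{i=1}^m\ell_i^{\,2k}\Bigr):M\to\R^{(2k-1)m+1}.
\end{equation}
The scores of $f_\ell$ are the sums $\sum_i\varphi_i(\ell_i)$ in which the $\varphi_i$ are
polynomials of degree at most $2k$ with a common coefficient of $t^{2k}$. The
\emph{collision set} of a $k$-point set $S$ is
\[
Z(S)=\{y\in M:\ \ell_i(y)\in\ell_i(S)\text{ for every }i\}\ \supseteq\ S .
\]
If $S$ consists of a red car and a blue dog, and the features are color and shape, then
$Z(S)$ also contains the blue car and the red dog. A \emph{swap} is a nonzero finitely
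supported signed measure on $M$ whose push-forward under every $\ell_i$ is zero. In the
example, put mass $+1$ on the two true points and $-1$ on the two false ones.

\section{The reach of a pairing-blind code}\label{sec:blind}

For a $k$-point set $S$ define
\begin{equation}\label{eq:G}
P_i(t)=(1+t^2)^{k-|\ell_i(S)|}\prod_{a\in\ell_i(S)}(t-a)^2,
\qquad G_S=\sum_{i=1}^mP_i(\ell_i).
\end{equation}
Each $P_i$ is monic of degree $2k$, so $G_S$ is a score of the blind code. It is
nonnegative, and its zero set is $Z(S)$. A large multiple of $G_S$ takes care of every point
away from $Z(S)$. A correction term is therefore free to be negative there.

\begin{lemma}[Only collisions need correcting; Appendix~\ref{app:blind}]\label{lem:reduce}
Let $\ell$ be injective, and let $g:M\to\R$ be continuous. Suppose that $g>0$ on
$Z(S)\setminus S$, and that $|g(y)|\le C\norm{\ell(y)-\ell(x)}^2$ for each $x\in S$ and all
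$y$ near $x$. Then for all large $\lambda$, the function $\lambda G_S+g$ is nonnegative with
zero set exactly $S$.
\end{lemma}

The lemma replaces a positivity condition on all of $M$ by finitely many conditions on $g$.
When there are no swaps, the blind code can meet these conditions itself.

\begin{theorem}[Swap-free features suffice; Appendix~\ref{app:blind}]\label{thm:noswap}
If $\ell$ admits no swap, then $f_\ell$ is $k$-neighborly.
\end{theorem}

Ostrand's extension \cite{ostrand} of Kolmogorov's theorem \cite{kolmogorov} states that a
compact metric space of covering dimension $d$ has continuous real functions
$\ell_1,\dots,\ell_{2d+1}$ such that every continuous real function on it equals
$\sum_i\varphi_i(\ell_i)$ for some continuous $\varphi_i$. A swap for these features would
annihilate every continuous function, so there is none. Taking $m=2d+1$ in
\eqref{eq:blind} gives the following.

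\begin{corollary}[Every compact space]\label{cor:compact}
If $M$ has covering dimension $d$, it has a $k$-neighborly code in dimension $4kd+2k-2d$.
\end{corollary}

This already gives the right order in Perles's problem. Ostrand's features are only
continuous, however, and there are about twice as many as we need.

\section{What an embedding pays for collisions}\label{sec:price}

We now use $d+1$ polynomial features and allow swaps. Call a compact set $M\subset\R^q$
\emph{tame of dimension $d$} if it is a finite union of smooth submanifolds of dimension at
most $d$. Balls, closed smooth manifolds and finite simplicial complexes are tame. Let
$\Pol$ be the space of polynomials on $\R^q$ of degree at most $2k(d+1)+1$.

With the coordinates of $\R^d$ as features, $Z(S)$ can be a grid of $k^d$ points. For $d+1$
generic features it is far smaller, because each false point has $d$ degrees of freedom and
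must satisfy $d+1$ equations.

\begin{lemma}[Collisions are few; Appendix~\ref{app:count}]\label{lem:few}
Let $M$ be tame of dimension $d$. For almost every $\ell\in\Pol^{d+1}$, all $k$-point sets
$S\subset M$ satisfy $|Z(S)|\le k(d+1)$.
\end{lemma}

If the correction required by Lemma~\ref{lem:reduce} does not exist, linear duality gives an
obstruction supported on $Z(S)$. We show that the obstructions to the blind code have fewer
than $kd$ degrees of freedom, as $S$ ranges over all $k$-point sets. Each additional generic
coordinate removes one.

\begin{theorem}[Perles's problem; Appendix~\ref{app:count}]\label{thm:main}
For all $k,d\ge1$, the ball $B^d$ has a $k$-neighborly smooth embedding in
$\R^{3kd+2k-d}$ whose coordinates are polynomials. In particular,
\[
\nu(k,d)\;\le\;3kd+2k-d .
\]
\end{theorem}

This is smaller than $2k(k-1)d$ whenever $k\ge3$ and $d\ge2$.

For determining codes the $kd$ extra coordinates can be avoided. In a swap, the masses cancel
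on each level set of each feature. These cancellation equations can be highly redundant.
Multiplying the $i$-th moment curve by a generic positive weight $h_i$ makes them
independent.

\begin{theorem}[Weighted features; Appendix~\ref{app:count}]\label{thm:weighted}
Every tame set of dimension $d$ has a $k$-determining code in dimension $2k(d+1)$, whose
coordinates are rational functions.
\end{theorem}

\section{The topological floor, and where the codes sit}\label{sec:floor}

A determining code maps the $k$-atomic probability measures injectively into the boundary of
a convex body. Any obstruction to embedding this space of measures therefore bounds $N$ from
below. Let $\alpha(k)$ be the number of ones in the binary expansion of $k$.

\begin{theorem}[The floor for balls; Appendix~\ref{app:floor}]\label{thm:floor}
For all $k,d\ge1$ we have $\nu(k,d)\ge\kappa(k,d)\ge k(d+1)$. If $d$ is a power of two, then
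\[
\nu(k,d)\;\ge\;\kappa(k,d)\;\ge\;2kd-\alpha(k)(d-1).
\]
\end{theorem}

The first bound is the familiar dimension count. Since $3kd+2k-d<3k(d+1)$, it shows that
Theorem~\ref{thm:main} is within a factor of three of the truth. The second bound and
Theorem~\ref{thm:weighted} give $\kappa(k,d)=(2+o(1))kd$ as $k,d\to\infty$ with $d$ a power
of two. For complexes there is no error term.

\begin{theorem}[Exact threshold; Appendix~\ref{app:floor}]\label{thm:exact}
Let $k\ge1$ and $d\ge0$. Every finite $d$-dimensional simplicial complex with more than $k$
points has a $k$-determining code in $\R^N$ if and only if $N\ge2k(d+1)$.
\end{theorem}

At $d=0$ this is the classical threshold $N=2k$ for finite sets, the one that appears in
\cite{lo}. Table~\ref{tab:bounds} collects the bounds.

\begin{table}[ht]
\centering
\caption{Least dimension of a code. For a class of spaces, the entry refers to its worst
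member.}
\label{tab:bounds}
\smallskip
\begin{tabular}{llll}
\toprule
Space & Property & Lower bound & Upper bound\\
\midrule
$B^d$ & neighborly & $k(d+1)$ & $3kd+2k-d$\\
$B^d$, $d$ a power of two & neighborly & $2kd-\alpha(k)(d-1)$ & $3kd+2k-d$\\
$B^d$, $d$ a power of two & determining & $2kd-\alpha(k)(d-1)$ & $2k(d+1)$\\
$d$-dimensional complexes & determining & $2k(d+1)$ & $2k(d+1)$\\
$d$-dimensional compact spaces & neighborly & $2k(d+1)$ & $4kd+2k-2d$\\
\bottomrule
\end{tabular}
\end{table}

\section{What does not give the linear rate}\label{sec:not}

In all our constructions the number of features is independent of $k$. Affine features
cannot achieve this, whatever univariate functions are applied to them.

\begin{proposition}[Affine features; Appendix~\ref{app:affine}]\label{prop:affine}
Let $d\ge2$ and let $\ell_1,\dots,\ell_m$ be affine. Suppose that $B^d$ has a
$k$-determining code in which every coordinate has the form $\sum_i\varphi_i(\ell_i)$. Then
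$m>(d-1)(1+\lfloor\log_2k\rfloor)$.
\end{proposition}

With affine features, the code \eqref{eq:blind} would thus need $\Omega(kd\log k)$
coordinates.

\section{Related work}\label{sec:related}

The closest work is that of Kalai and Wigderson \cite{kw}, who also build the embedding from
univariate polynomials of scalar features. In our terms, they take order $kd$ linear
features, enough to force $Z(S)=S$. The score $G_S$ is a variant of theirs. The new step is
to allow false points, count them, and correct them afterwards. The split into a
pairing-blind part and a remainder charged to collisions resembles that of Lo \cite{lo}.

Swaps are known in the theory of linear superpositions as closed paths, and their role as
the obstruction to writing a function as $\sum_i\varphi_i(\ell_i)$ is standard
\cite{sternfeld,ismailov}. The swap in Proposition~\ref{prop:affine} is the usual switching
configuration of discrete tomography; see \cite{mps}. Counting parameters to obtain generic
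interpolation spaces goes back at least to \cite{brs}. Amir et al.~\cite{amir} use such a
count to show that $2k(d+1)+1$ generic moments separate $k$-atomic measures on $\R^d$
\emph{from one another}. Theorem~\ref{thm:weighted} separates them from all probability
measures. These form an infinite-dimensional family, so positivity has to be used before any
count applies.

The characteristic classes in Theorem~\ref{thm:floor} are those used by Chisholm
\cite{chisholm} for $k$-regular maps and by Vassiliev \cite{vassiliev} for stably neighborly
manifolds. We recompute them on the epicycle manifolds of Hung \cite{hung}, with a zero count
found in Gromov \cite{gromov}. Our addition is to apply them to the manifold of atomic
measures. There the classical obstruction to continuous embeddings \cite{wu} makes
smoothness and stability unnecessary.

\section{Discussion}\label{sec:discussion}

\paragraph{What the results support.} The order of growth in Perles's problem is $kd$,
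uniformly in both parameters. This also has a reading for dual encoders. Given a
$k$-neighborly code $f$, encode a concept $x$ by the normalization of $(1,f(x))$. Encode a
scene $S$ by the normalization of $-(a_0,a)$, where $a_0+\ip{a}{f}$ is a nonnegative score
with zero set $S$. The inner product is zero on $S$ and negative elsewhere. So $O(kd)$
dimensions suffice to rank the $k$ constituents of a scene above all other members of a
$d$-parameter continuum of concepts.

\paragraph{Limitations.} We do not determine the leading constant of $\nu(k,d)$. For large
$k$ and large powers of two $d$, it lies between $2$ and $3$. The proof of
Theorem~\ref{thm:weighted} does not give neighborliness, because the weights disturb the
gradient of the correction. Our embeddings are not claimed to be stable in Vassiliev's sense.
The features are generic rather than explicit, and we give no quantitative margins.

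\appendix
\part*{Appendix}

\section{Three elementary tools}\label{app:tools}

\begin{lemma}\label{lem:implies}
A $k$-neighborly code is $k$-determining.
\end{lemma}
\begin{proof}
Let $\mu$ be supported in a $k$-point set $S$, and let $\int f\,d\mu'=\int f\,d\mu$. Every
score has the same integral under both measures. A nonnegative score with zero set $S$ shows
that $\mu'$ is supported in $S$. Fix $y\notin S$. For $x\in S$, take a nonnegative score with
zero set $(S\setminus\{x\})\cup\{y\}$. Among the points of $S$ it is nonzero only at $x$, so
$\mu'(\{x\})=\mu(\{x\})$.
\end{proof}

\begin{lemma}[Interpolation]\label{lem:interp}
At $s$ distinct points of $\R^q$, the values and gradients of a polynomial of degree at most
$2s-1$ can be prescribed arbitrarily.
\end{lemma}
\begin{proof}
Fix one of the points, $z$. Multiply $\prod_{z'\ne z}\norm{x-z'}^2$ by an affine function of
$x$. The product has zero value and gradient at every other point, and the affine factor can
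be chosen to give any value and gradient at $z$. Sum over $z$.
\end{proof}

We use this for univariate polynomials of degree at most $2k-1$ at up to $k$ nodes, and for
$\Pol$ at up to $k(d+1)+1$ points.

\begin{lemma}[More equations than unknowns]\label{lem:generic}
Let $\Theta$ be a finite-dimensional real vector space and $\Xi$ a second countable smooth
manifold of dimension $e$. Let $A(\xi):\Theta\to\R^r$ be surjective linear maps depending
smoothly on $\xi\in\Xi$. If $r>e$, then for almost every $\theta\in\Theta$ there is no $\xi$
with $A(\xi)\theta=0$.
\end{lemma}
\begin{proof}
The kernels of the $A(\xi)$ form a vector bundle over $\Xi$. Its total space has dimension
$e+\dim\Theta-r<\dim\Theta$. Its image under the smooth projection to $\Theta$ therefore has
measure zero.
\end{proof}

\section{The blind code}\label{app:blind}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $x\in S$. The polynomial $P_i(t)$ is $(t-\ell_i(x))^2$ times a polynomial that is
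positive at $\ell_i(x)$. Hence there is $c>0$ with
$G_S(y)\ge c\norm{\ell(y)-\ell(x)}^2$ for $y$ near $x$. Choose an open neighborhood $U_x$ on
which this bound and the hypothesis on $g$ both hold. There
\[
\lambda G_S(y)+g(y)\;\ge\;(\lambda c-C)\norm{\ell(y)-\ell(x)}^2 .
\]
For $\lambda>C/c$ this is positive when $y\ne x$, because $\ell$ is injective. At $x$ both
$G_S$ and $g$ vanish.

On the open set $U=\{g>0\}$ the function $\lambda G_S+g$ is positive for all $\lambda\ge0$.
The sets $U$ and $U_x$ cover $Z(S)$. On the compact complement of their union, $G_S$ is
bounded below by a positive constant and $g$ is bounded. So $\lambda G_S+g$ is positive there
for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noswap}]
If $\ell(x)=\ell(y)$ with $x\ne y$, then $\delta_x-\delta_y$ is a swap. So $\ell$ is
injective, and $Z=Z(S)$ is finite for every $k$-point set $S$.

Consider the functions on $Z$ of the form $\sum_iu_i(\ell_i)$, with $u_i:\ell_i(S)\to\R$
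arbitrary. They form a subspace of $\R^Z$. A nonzero vector orthogonal to this subspace would
be a swap, so the subspace is all of $\R^Z$. Choose the $u_i$ so that the sum is $0$ on $S$
and $1$ on $Z\setminus S$.

By Lemma~\ref{lem:interp} there are polynomials $\varphi_i$ of degree at most $2k-1$ with
$\varphi_i=u_i$ and $\varphi_i'=0$ on $\ell_i(S)$. Put $g=\sum_i\varphi_i(\ell_i)$. This is a
score, and it equals $1$ on $Z\setminus S$. For $x\in S$, Taylor's theorem gives
\[
|g(y)|=\Bigl|\sum_i\bigl(\varphi_i(\ell_i(y))-\varphi_i(\ell_i(x))\bigr)\Bigr|
\le C\norm{\ell(y)-\ell(x)}^2 .
\]
By Lemma~\ref{lem:reduce}, the score $\lambda G_S+g$ is nonnegative with zero set $S$ for
large $\lambda$.
\end{proof}

\section{Counting collisions}\label{app:count}

\subsection{The size of the collision set}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Suppose that $S=\{x_1,\dots,x_k\}$ and that $Z(S)$ contains $p=kd+1$ further points
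$y_1,\dots,y_p$. Then there are indices $j(i,b)\in\{1,\dots,k\}$ such that
\begin{equation}\label{eq:false}
\ell_i(y_b)=\ell_i(x_{j(i,b)})\qquad(1\le i\le d+1,\ 1\le b\le p).
\end{equation}
Fix these indices, and fix for each point one of the submanifolds making up $M$ that contains
it. There are finitely many choices. The tuple of distinct points then ranges over a manifold
of dimension $e\le(k+p)d$.

For a fixed tuple, \eqref{eq:false} consists of $r=(d+1)p$ linear equations on $\ell$. They
are independent: the values of each $\ell_i$ at the $k+p=k(d+1)+1$ points are arbitrary, and
$\ell_i(y_b)$ occurs in only one equation. Since $r-e\ge p-kd=1$, Lemma~\ref{lem:generic}
applies.
\end{proof}

\subsection{The neighborly code}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $M=B^d\subset\R^d$. For $\theta=(\ell,w)\in\Theta=\Pol^{d+1}\times\Pol^{kd}$, consider
the code $f=(f_\ell,w)$. Its dimension is
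\[
(2k-1)(d+1)+1+kd=3kd+2k-d .
\]
Restrict $\theta$ to the nonempty open set on which the Jacobian of $(\ell_1,\dots,\ell_d)$
is at operator distance less than $\frac12$ from the identity throughout $B^d$. Then
\begin{equation}\label{eq:lip}
\norm{\ell(y)-\ell(x)}\ge\tfrac12\norm{y-x}\qquad(x,y\in B^d),
\end{equation}
and $f$ is a smooth embedding. Discard the null set of $\theta$ for which the conclusion of
Lemma~\ref{lem:few} fails. We show that almost every remaining $\theta$ gives a
$k$-neighborly code.

\medskip\noindent\emph{Step 1: a failure yields an obstruction.}
Fix a $k$-point set $S$, and put $Y=Z(S)\setminus S$. Suppose that some score $g$ satisfies
\begin{equation}\label{eq:want}
g=0\ \text{ and }\ \nabla g=0\ \text{ on }S,\qquad g>0\ \text{ on }Y .
\end{equation}
By Taylor's theorem and \eqref{eq:lip}, $g$ meets the hypotheses of Lemma~\ref{lem:reduce}.
So $S$ is the zero set of a nonnegative score.

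Suppose instead that no score satisfies \eqref{eq:want}. Then $Y\ne\emptyset$. Restrict to
$Y$ those scores whose values and gradients vanish on $S$. This gives a subspace of $\R^Y$
that misses the open positive orthant. By separation, the subspace is orthogonal to a nonzero
vector $(c_y)_{y\in Y}$ with all $c_y\ge0$. The functional $g\mapsto\sum_yc_yg(y)$ on scores
is therefore a linear combination of values and partial derivatives at points of $S$. We
obtain numbers $c_z$ and vectors $v_z\in\R^d$, for $z\in Z(S)$, such that
\begin{equation}\label{eq:D}
D(g):=\sum_{z}\bigl(c_z\,g(z)+\ip{v_z}{\nabla g(z)}\bigr)=0
\quad\text{for every score }g .
\end{equation}
They are not all zero, and outside $S$ we have $c_z\ge0$ and $v_z=0$.

\medskip\noindent\emph{Step 2: the shape of an obstruction.}
Let $T$ be the set of $z$ with $(c_z,v_z)\ne0$, and let $T'\subseteq T\cap S$ be the set of
$z$ with $v_z\ne0$. Write $s=|T|$ and $s'=|T'|$. Then $1\le s\le k(d+1)$ and $s'\le k$.

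For each $i$, partition $T$ into \emph{$i$-classes} according to the value of $\ell_i$. These
values lie in $\ell_i(S)$, so there are at most $k$ of them. Apply \eqref{eq:D} to
$g=\varphi(\ell_i)$ with $\deg\varphi\le2k-1$. The values of $\varphi$ and $\varphi'$ on
$\ell_i(S)$ are arbitrary, so every $i$-class $K$ satisfies
\begin{equation}\label{eq:classes}
\sum_{z\in K}c_z=0,\qquad\qquad\sum_{z\in K}\ip{v_z}{\nabla\ell_i(z)}=0 .
\end{equation}
Let $n_i$ be the number of $i$-classes, and $n_i'$ the number that meet $T'$. On a class that
misses $T'$, the $c_z$ are nonzero and sum to zero. One of them is negative, and that point
lies in $S\setminus T'$. The classes are disjoint, so
\begin{equation}\label{eq:key}
n_i-n_i'\;\le\;k-s'\qquad(1\le i\le d+1).
\end{equation}

\medskip\noindent\emph{Step 3: the count.}
Number the points of $T$. The \emph{type} of the obstruction consists of $s$, the subset $T'$
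of $\{1,\dots,s\}$, and the $d+1$ partitions. There are finitely many types. Fix one that
satisfies \eqref{eq:key}.

Let $\Xi$ be the manifold of all $(z,c,v)$ of the following form. The entry $z$ is an
$s$-tuple of distinct points of $\R^d$. The vector $c\in\R^s$ sums to zero on every $1$-class.
The entry $v$ lies in $(\R^d\setminus\{0\})^{T'}$, and $\norm c^2+\norm v^2=1$. We may assume
that $\Xi$ is nonempty. Its dimension is
\[
e=sd+(s-n_1)+s'd-1 .
\]
After rescaling, an obstruction of this type is a point of $\Xi$ at which $\theta$ satisfies
the following linear equations.
\begin{enumerate}
\item[(a)] For each $i$, the feature $\ell_i$ is constant on each $i$-class. This gives
$s-n_i$ equations.
\item[(b)] For each $i$, the second identity in \eqref{eq:classes} holds on each $i$-class
that meets $T'$. This gives $n_i'$ equations.
\item[(c)] $D(w_j)=0$ for $1\le j\le kd$.
\end{enumerate}
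These equations are independent at every point of $\Xi$. Indeed, each one involves a single
component of $\theta$, whose values and gradients at the $s$ points are arbitrary by
Lemma~\ref{lem:interp}. For a given $\ell_i$, the equations (a) are independent conditions on
values. The equations (b) are nonzero conditions on gradients at disjoint sets of points.
Each equation in (c) is nonzero because $(c,v)\ne0$.

The number of equations is $r=(d+1)s-\sum_{i}(n_i-n_i')+kd$. Hence
\begin{align*}
r-e&=1+(k-s')d+n_1-\sum_{i=1}^{d+1}(n_i-n_i')\\
&=1+n_1'+\sum_{i=2}^{d+1}\bigl[(k-s')-(n_i-n_i')\bigr]\;\ge\;1,
\end{align*}
by \eqref{eq:key}. By Lemma~\ref{lem:generic}, almost every $\theta$ has no obstruction of
this type. Neither $\Xi$ nor the equations refer to $S$. So outside a finite union of null
sets, \eqref{eq:want} is solvable for all $S$ simultaneously.
\end{proof}

\subsection{The determining code}

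\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Take $\theta=(\ell,h)\in\Pol^{d+1}\times\Pol^{d+1}$ in the nonempty open set on which every
$h_i$ is positive on $M$. Assume that $\ell$ satisfies the conclusion of
Lemma~\ref{lem:few}. Let $V$ be the span of the $2k(d+1)+1$ functions
\begin{equation}\label{eq:weighted}
h_i\,\ell_i^{\,j}\quad(1\le i\le d+1,\ 0\le j\le2k-1),
\qquad\qquad\sum_{i=1}^{d+1}h_i\,\ell_i^{\,2k}.
\end{equation}
We claim that for almost every such $\theta$ the following holds. If two finite nonnegative
measures $\mu,\mu'$ have equal integrals on $V$, and $\mu$ is supported in a $k$-point set
$S$, then $\mu=\mu'$.

With $P_i$ as in \eqref{eq:G}, the function $\sum_ih_iP_i(\ell_i)$ belongs to $V$. It is
nonnegative with zero set $Z(S)$, so $\mu'$ is supported in $Z(S)$. If $\mu\ne\mu'$, then
$\mu-\mu'=\sum_{z\in T}c_z\delta_z$, where $T\subseteq Z(S)$, all $c_z\ne0$, and
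$1\le s=|T|\le k(d+1)$. Form the $i$-classes of $T$ as before, and let $n_i\le k$ be their
number. Testing against $h_i\,\varphi(\ell_i)$ with $\deg\varphi\le 2k-1$ gives
\begin{equation}\label{eq:balance}
\sum_{z\in K}c_z\,h_i(z)=0\qquad\text{for every $i$-class }K .
\end{equation}

Fix $s$, the partitions, and a submanifold containing each point. There are finitely many
choices. The distinct points, together with the vector $c\in(\R\setminus\{0\})^s$ normalized
to unit length, range over a manifold of dimension at most $sd+s-1$. For each $i$ there are
$s-n_i$ equations saying that $\ell_i$ is constant on the $i$-classes, and $n_i$ equations
\eqref{eq:balance} on $h_i$. They are independent by Lemma~\ref{lem:interp}, since the classes
are disjoint and the $c_z$ are nonzero. Their total number is $(d+1)s>sd+s-1$. The claim
follows from Lemma~\ref{lem:generic}.

The list \eqref{eq:weighted} contains $h_1$. Let the coordinates of $f$ be the other
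$2k(d+1)$ functions, each divided by $h_1$. If two probability measures $\mu,\mu'$ have
$\int f\,d\mu=\int f\,d\mu'$, then $h_1^{-1}\mu$ and $h_1^{-1}\mu'$ have equal integrals on
$V$. The claim now shows that $f$ is $k$-determining.
\end{proof}

\section{The lower bounds}\label{app:floor}

\subsection{Atomic measures lie on a sphere}

\begin{lemma}\label{lem:boundary}
Let $f:M\to\R^N$ be $k$-determining, and let $y_0\in M$. The probability measures with at most
$k$ support points, other than $\delta_{y_0}$, admit a weakly continuous injection into
$\R^{N-1}$.
\end{lemma}
\begin{proof}
After decreasing $N$, we may assume that $f(M)$ affinely spans $\R^N$. Then
$C=\operatorname{conv}f(M)$ is a convex body, and $\partial C$ is homeomorphic to
$\mathbb S^{N-1}$. The map $\mu\mapsto\int f\,d\mu$ is continuous, and it is injective on
measures with at most $k$ support points.

Suppose that it sent such a $\mu$ to the interior of $C$. Choose $y$ outside the support of
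$\mu$. For small $\varepsilon>0$ we could write
$\int f\,d\mu=\varepsilon f(y)+(1-\varepsilon)u$ with $u\in C$. This gives a probability
measure with the same moments and positive mass at $y$, a contradiction. So the measures in
the statement map into $\partial C\setminus\{f(y_0)\}$, which is homeomorphic to $\R^{N-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Sufficiency is Theorem~\ref{thm:weighted}. For necessity we use the van Kampen--Flores
theorem \cite{vankampen,matousek}: the join $J_n$ of $n+1$ three-point sets, a complex of
dimension $n$, has no continuous injection into $\R^{2n}$.

Let $M$ consist of $k$ disjoint copies of $J_d$ and an isolated point $y_0$. Consider the
probability measures $\sum_{j=1}^kt_j\delta_{x_j}$ with $x_j$ in the $j$-th copy. They form
the join of the $k$ copies, which is $J_n$ with $n=k(d+1)-1$. Lemma~\ref{lem:boundary} gives
$N-1\ge2n+1$, that is, $N\ge2k(d+1)$.
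\end{proof}

\subsection{Two computations with characteristic classes}

Cohomology has coefficients in $\Z/2$. We write $w$ for the total Stiefel--Whitney class and
$\bar w=w^{-1}$. The next two lemmas are known in substance (see \S\ref{sec:related}). We
include proofs in the form that we need.

\begin{lemma}\label{lem:wu}
Let $X$ be a smooth $n$-manifold without boundary, $n\ge1$, with $\bar w_j(TX)\ne0$. If
$\psi:X\to\R^p$ is continuous and injective, then $p\ge n+j$.
\end{lemma}
\begin{proof}
Choose a complete Riemannian metric, and a positive continuous function $\varepsilon$ smaller
than the injectivity radius. On the unit tangent bundle, the map
\[
(x,v)\mapsto\psi\bigl(\exp_x(\varepsilon(x)v)\bigr)-\psi\bigl(\exp_x(-\varepsilon(x)v)\bigr)
\]
is continuous, odd in $v$, and nowhere zero. It defines a nowhere zero section of
$L^{\oplus p}$, where $L$ is the tautological line bundle on the projectivization of $TX$.
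Hence $u^p=0$ for $u=w_1(L)$.

The cohomology of the projectivization is free over $H^*(X)$ on $1,u,\dots,u^{n-1}$, with the
relation $\sum_iw_i(TX)u^{n-i}=0$. By this relation and induction on $j$, the coefficient of
$u^{n-1}$ in $u^{n-1+j}$ is $\bar w_j(TX)$. So $u^{n-1+j}\ne0$, and $n-1+j<p$.
\end{proof}

On the space of unordered $k$-point subsets of $\R^d$, let $\xi$ be the rank $k$ bundle whose
fiber at a set is the space of real functions on that set.

\begin{lemma}\label{lem:classes}
If $d$ is a power of two, then $w(\xi)^{-(d+1)}$ is nonzero in degree $(d-1)(k-\alpha(k))$.
\end{lemma}
\begin{proof}
For $d=1$ the degree is zero and there is nothing to prove, so let $d\ge2$. Define closed
manifolds $E_r$ that parametrize sets of $2^r$ points in the open ball of radius $\frac12$.
The space $E_0$ is a point, representing $\{0\}$. Put
\[
E_{r+1}=\bigl(\mathbb S^{d-1}\times E_r\times E_r\bigr)\big/\,(v,A,B)\sim(-v,B,A),
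\]
where $(v,A,B)$ represents the disjoint union of $\frac13(v+A)$ and $\frac13(-v+B)$. Then
$\dim E_r=(d-1)(2^r-1)$. Let $\xi_r$ be the pullback of $\xi$ to $E_r$.

\medskip\noindent\emph{First, $w(\xi_r)^d=1$.}
This is clear for $r=0$. For a bundle $\eta$ on $E_r$, let $Q\eta$ be the bundle on $E_{r+1}$
with fiber $\eta_A\oplus\eta_B$. Then $\xi_{r+1}^{\oplus d}=Q(\xi_r^{\oplus d})$. We use the
standard isomorphism
\[
H^*\bigl(\mathbb S^\infty\times_{\Z/2}(Y\times Y)\bigr)\cong
H^*\bigl(\Z/2;\,H^*(Y)\otimes H^*(Y)\bigr),
\]
which is natural in the finite complex $Y$ \cite[Chapters VII--VIII]{steenrod}. Applied to
classifying maps into a large finite Grassmannian, it shows that $w(Q\eta)$ depends only on
the rank of $\eta$ and on $w(\eta)$. By induction we may thus replace $\xi_r^{\oplus d}$ by
the trivial bundle of rank $2^rd$. Applying $Q$ to a trivial line bundle gives $\R\oplus L$,
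where $L$ is pulled back from $\R P^{d-1}$. So $u=w_1(L)$ satisfies $u^d=0$. Since $d$ is a
power of two,
\[
w(\xi_{r+1})^d=(1+u)^{2^rd}=(1+u^d)^{2^r}=1 .
\]

\noindent\emph{Second, $w_{2^r-1}(\xi_r)^{d-1}\ne0$.}
Write $\xi_r=\R\oplus\xi_r^0$, where $\xi_r^0$ consists of the functions with sum zero. Every
set represented in $E_r$ has centroid zero. Its first $d-1$ coordinate functions therefore
define a section of $(\xi_r^0)^{\oplus(d-1)}$, a bundle of rank $\dim E_r$.

Unwinding the recursion, $E_r$ is the quotient of $(\mathbb S^{d-1})^{2^r-1}$, with one unit
vector for each internal node of a binary tree, by a free action of a group of order
$2^{2^r-1}$. The $2^r$ points depend linearly on these vectors. In each coordinate this
linear map is injective, because each vector is a multiple of the difference between the
centroids of the two subtrees below its node. It is therefore an isomorphism onto the
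functions with sum zero. So the section vanishes exactly when every vector is $\pm e_d$, and
it vanishes transversally. These $2^{2^r-1}$ choices form one orbit. The section has a single
transversal zero on $E_r$, so the top class $w_{2^r-1}(\xi_r)^{d-1}$ of the bundle is nonzero.

\medskip\noindent\emph{Conclusion.}
By the first step, $w(\xi_r)^{-(d+1)}=w(\xi_r)^{d-1}$. Since $\xi_r^0$ has rank $2^r-1$, the
component of this class in degree $\dim E_r$ is $w_{2^r-1}(\xi_r)^{d-1}$, which is nonzero.
For general $k$, write $k$ as a sum of $\alpha(k)$ powers $2^r$, and place the corresponding
sets in disjoint balls. The pullback of $\xi$ to the product of the $E_r$ is the sum of the
$\xi_r$. By the K\"unneth formula, $w(\xi)^{-(d+1)}$ is nonzero in the top degree of this
product, which is $(d-1)(k-\alpha(k))$.
\end{proof}

\subsection{The floor for balls}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
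Let $f:B^d\to\R^N$ be $k$-determining. Identify the interior of $B^d$ with $\R^d$, and let $X$
be the space of probability measures on it with exactly $k$ support points. This is a smooth
manifold of dimension $n=k(d+1)-1$. It deformation retracts onto the uniform measures, that
is, onto the space of $k$-point sets. A tangent vector assigns to each atom a velocity in
$\R^d$ and a change of mass, with the changes summing to zero. Hence
\[
TX\oplus\R\;\cong\;\xi^{\oplus(d+1)},\qquad\bar w(TX)=w(\xi)^{-(d+1)} .
\]
By Lemma~\ref{lem:boundary}, with $y_0\in\partial B^d$, the manifold $X$ injects continuously
into $\R^{N-1}$. Lemma~\ref{lem:wu} with $j=0$ gives $N\ge k(d+1)$. If $d$ is a power of two,
Lemma~\ref{lem:classes} allows $j=(d-1)(k-\alpha(k))$, and then
\[
N\;\ge\;k(d+1)+(d-1)(k-\alpha(k))\;=\;2kd-\alpha(k)(d-1).\qedhere
\]
\end{proof}

\section{Affine features}\label{app:affine}

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
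Put $r=1+\lfloor\log_2k\rfloor$ and suppose that $m\le(d-1)r$. Split the features into $r$
groups of at most $d-1$. For the $j$-th group, choose a vector $v_j$ of length $3^{-j}$ along
which all its features are constant. The $2^r$ points $\sum_{j\in J}v_j$, for
$J\subseteq\{1,\dots,r\}$, are distinct and lie in $B^d$.

Let $\mu$ be uniform on the points with $|J|$ even, and $\mu'$ on those with $|J|$ odd. Each
has $2^{r-1}\le k$ atoms. Adding or removing $j$ reverses the parity and preserves every
feature of the $j$-th group. So $\mu$ and $\mu'$ have the same push-forward under every
feature, and the code has the same integral under both. It is not $k$-determining.
\end{proof}

\end{document}
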